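\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Best-Case Lower Bounds for Adaptive FTRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret upper bounds for Follow The Regularized Leader (FTRL) charge the total growth $B$ of the regularizer at a fixed action. The best-case lower bound of Guzm\'an, Mehta and Mortazavi charges its growth along the learner's trajectory, and can be vacuous even for algorithms with $O(\sqrt T)$ regret. We strengthen their theorem to a family of bounds, one of which implies theirs and another of which needs only $B$. For Lipschitz losses in fixed dimension $d$, the regret on every sequence is at least $-O(T^{1-\theta}B^{\theta})$. Here $\theta=2^{-d}$ in general, $\theta=2^{1-d}$ if the regularizer has convex increments, and $\theta=1/d$ if moreover the action set is a Euclidean ball. All three exponents are optimal. In particular, under the standard hypotheses for $O(\sqrt T)$ regret, the most negative possible regret is $-\Theta(T^{1-2^{-d}})$ for $d\ge2$, and negative linear regret first appears near dimension $\log_2\log_2T$. We also show that AdaHedge never has negative regret. Finally, for two experts and regularizers fixed in advance, we determine the trade-off between worst-case and best-case regret up to constants.
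\end{abstract}

\section{Introduction}

A regret upper bound says that a learner cannot fall far behind the best fixed action. A \emph{best-case lower bound} says that, on every sequence of losses, it cannot get far ahead either. Bounds of the second kind limit an algorithm's ability to track a changing comparator, and together with upper bounds they give guarantees of group fairness \citep{blum2018preserving}.

Guzm\'an, Mehta and Mortazavi (GMM) proved a general bound of this kind for online convex optimization (OCO). By their main theorem \citep[Theorem~2]{gmm2021}, FTRL with regularizers $\Phi_0,\Phi_1,\ldots$, increments $r_t=\Phi_t-\Phi_{t-1}$ and actions $w_t$ has regret
\begin{equation}\label{eq:gmm}
\R_T\ \ge\ \inf\Phi_T-\inf\Phi_0-\sum_{t=1}^T r_t(w_t).
\end{equation}
For decreasing learning rates, a timeless method and adaptive gradient methods, they bounded the sum by maximizing each term over the action set. In each case the result has the order of the known upper bound.

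The general upper bound for FTRL, however, depends on
\[
B=\max_w\sum_{t=1}^T r_t(w),
\]
in which the maximum is \emph{outside} the sum. The sum in \eqref{eq:gmm} can be of order $TB$, already in the plane. So \eqref{eq:gmm} leaves a basic question open: do the hypotheses that give FTRL sublinear regret also prevent negative linear regret? We show that they do in every fixed dimension, and we find the exact rates. These differ polynomially from the rates of the upper bounds.

The closest work to ours is that of GMM, and we know of no later improvement of \eqref{eq:gmm}. They also showed that their bound has the right order for Decreasing Hedge with two experts, and that \emph{linearized} FTRL can have negative linear regret on the squared loss. Earlier, \citet{gofer2016lower} proved that a fixed regularizer gives nonnegative regret on linear losses, and \citet{blum2018preserving} gave a best-case bound for multiplicative weights with a constant learning rate. We start from the potential used by GMM, split as in the usual upper bound analyses \citep{derooij2014follow,mcmahan2017survey,orabona2018scale}. The new step is to compare this potential with its restrictions to subsets of the action set, which permits an induction on the dimension.

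We make four contributions.
\begin{enumerate}
\item We prove a best-case lower bound for each $k\in\{0,\ldots,d\}$, which requires control of the regularizers only on $k$-dimensional sections (Section~\ref{sec:general}). The case $k=d$ implies \eqref{eq:gmm}, and the case $k=0$ needs only $B$.
\item We derive the three rates stated in the abstract. We also obtain the best-case bound $0$ for the timeless algorithm AdaHedge (Section~\ref{sec:particular}).
\item We match all three rates, up to a factor $O(d)$ in general and an absolute constant on the ball (Section~\ref{sec:negative}). The constructions use linear losses and regularizers fixed in advance. They show that FTRL with worst-case regret $O(\sqrt{T\log\log T})$ can have negative linear regret without linearization.
\item For two experts and strictly convex regularizers fixed in advance, we remove the growth condition too (Section~\ref{sec:two}). Worst-case regret $U$ forces best-case regret at least $-5\sqrt{TU}$, and this order is attained.
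\end{enumerate}

\section{Problem setting and adaptive FTRL}

\paragraph{Problem setting.}
The action set $\W\subset\mathbb R^d$ is compact and convex. In round $t$, Learner plays $w_t\in\W$, and Nature reveals a convex Lipschitz loss $f_t\colon\W\to\mathbb R$. We write $F_t=\sum_{s\le t}f_s$ and
\[
\R_T=\sum_{t=1}^Tf_t(w_t)-\min F_T .
\]
Minima and maxima with no indicated domain are over $\W$.

\paragraph{FTRL.}
The regularizers $\Phi_t\colon\W\to\mathbb R$ are convex and continuous, and $\Phi_t$ may depend on $f_1,\ldots,f_t$. Breaking ties arbitrarily, Learner plays
\[
w_{t+1}\in\argmin\,(F_t+\Phi_t).
\]
Adding a constant to $\Phi_t$ changes neither the algorithm nor the bound \eqref{eq:gmm}. We therefore assume throughout that $r_t=\Phi_t-\Phi_{t-1}\ge0$, and we call $B=\max(\Phi_T-\Phi_0)$ the \emph{growth}. We call the regularizers \emph{standard} if every $r_t$ is also convex, as in Setting~1 of \citet{mcmahan2017survey}.

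The \emph{stability term}, or mixability gap, and its cumulative value are
\[
\delta_t=f_t(w_t)+\min(F_{t-1}+\Phi_{t-1})-\min(F_t+\Phi_{t-1}),
\qquad \Delta_T=\sum_{t=1}^T\delta_t .
\]
Evaluating the last minimum at $w_t$ shows that $\delta_t\ge0$. We use the known upper bound in the following form.

\begin{theorem}[cf.\ \citealp{mcmahan2017survey}, Theorem~1]\label{thm:upper}
FTRL satisfies $\R_T\le\max\Phi_T-\min\Phi_0+\Delta_T$. If $\Phi_{t-1}$ is $\sigma$-strongly convex and $f_t$ is $G$-Lipschitz in the same norm, then $\delta_t\le G^2/(2\sigma)$.
\end{theorem}

The first claim also follows from \eqref{eq:sandwich} below. For the second, strong convexity around the minimizer $w_t$ gives $\delta_t\le\max_{s\ge0}(Gs-\sigma s^2/2)$.

\section{A stronger general best-case lower bound}\label{sec:general}

For a nonempty compact set $K\subseteq\W$, not necessarily convex, split the change of the regularized minimum on $K$ into a part due to the loss and a part due to the regularizer:
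\begin{align*}
m_t(K)&=\min_K(F_t+\Phi_{t-1})-\min_K(F_{t-1}+\Phi_{t-1}),\\
a_t(K)&=\min_K(F_t+\Phi_t)-\min_K(F_t+\Phi_{t-1}).
\end{align*}
The losses and regularizers here are always those of the actual game on $\W$. We call $A(K)=\sum_{t=1}^Ta_t(K)$ the \emph{lift} of $K$. Telescoping gives
\begin{equation}\label{eq:telescope}
A(K)+\sum_{t=1}^Tm_t(K)=\min_K(F_T+\Phi_T)-\min_K\Phi_0 .
\end{equation}
Since $m_t(\W)=f_t(w_t)-\delta_t$, taking $K=\W$ yields
\begin{equation}\label{eq:sandwich}
\min\Phi_T\ \le\ \R_T+A(\W)-\Delta_T+\min\Phi_0\ \le\ \max\Phi_T .
\end{equation}
We also have
\begin{equation}\label{eq:basic}
0\le a_t(K)\le\max_Kr_t,\qquad A(K\cup K')\le A(K)+A(K').
\end{equation}
To see the last inequality, note that $a_t(K\cup K')\le a_t(K)$ whenever $K$ contains a minimizer of $F_t+\Phi_{t-1}$ over the union, and that $a_t(K')\ge0$.

A \emph{$k$-section} is a nonempty subset of $\W$ obtained by fixing the values of $d-k$ coordinates. Let $A_k$ be the supremum of $A(K)$ over all $k$-sections. Thus $A_0=B$ and $A_d=A(\W)$.

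Let $D$ be the diameter of $\W$ and $G_t$ a Lipschitz constant of $f_t$, both for $\|\cdot\|_\infty$, and put
\[
\Lambda=D\sum_{t=1}^TG_t .
\]
For uniformly Lipschitz losses, $\Lambda=O(T)$. The trivial best-case bound is $\R_T\ge-\Lambda$.

\begin{theorem}[Best-case lower bound by sections]\label{thm:main}
Let $k\in\{0,\ldots,d\}$ and $\theta=2^{k-d}$. On every loss sequence, adaptive FTRL satisfies
\[
\R_T\ \ge\ \min\Phi_T-\min\Phi_0+\Delta_T-\bigl[9d\,(\Lambda+A_k)\bigr]^{1-\theta}A_k^{\theta}.
\]
\end{theorem}

The proof rests on a comparison lemma, valid in any norm. For $\rho>0$, say that $S\subseteq K$ \emph{$\rho$-blocks} $K$ if every closed segment of length $\rho$ in $K$ meets $S$.

\begin{lemma}\label{lem:block}
Let each $f_t$ be $G_t$-Lipschitz in a norm $\|\cdot\|$, and let $K\subseteq\W$ be compact and convex. Suppose that a compact set $S$ $\rho$-blocks $K$ in this norm and contains a minimizer of $\Phi_0$ over $K$. Then
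\[
A(K)\le A(S)+\rho\sum_{t=1}^TG_t .
\]
\end{lemma}

\begin{proof}
Let $g$ be convex and continuous, and let $x$ minimize $g$ over $K$. We first show that some minimizer of $g$ over $S$ is within distance $\rho$ of $x$. Take any minimizer $y'$ over $S$. If $\|y'-x\|>\rho$, the initial piece of $[x,y']$ of length $\rho$ contains a point $y\in S$. Convexity gives $g(y)\le g(y')$, so $y$ is the required minimizer.

Now fix $t$ and put $g_s=F_{t-1}+\Phi_{t-1}+sf_t$ for $s\in[0,1]$. The functions $\varphi_K(s)=\min_Kg_s$ and $\varphi_S(s)=\min_Sg_s$ are Lipschitz. Consider $s\in(0,1)$ at which both are differentiable. If $x$ minimizes $g_s$ over $K$, then the affine function $s'\mapsto g_{s'}(x)$ touches $\varphi_K$ from above at $s$, so $\varphi_K'(s)=f_t(x)$. Likewise $\varphi_S'(s)=f_t(y)$ for every minimizer $y$ over $S$. Choosing $y$ within distance $\rho$ of $x$ and integrating, we get
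\[
m_t(S)-m_t(K)=\int_0^1\bigl(\varphi_S'(s)-\varphi_K'(s)\bigr)\,ds\le\rho G_t .
\]
Finally, $\min_S\Phi_0=\min_K\Phi_0$ and $\min_S(F_T+\Phi_T)\ge\min_K(F_T+\Phi_T)$. Hence \eqref{eq:telescope} gives $A(K)-A(S)\le\sum_t[m_t(S)-m_t(K)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=\Lambda+A_k$. By \eqref{eq:sandwich}, it suffices to prove $A_d\le(9dM)^{1-\theta}A_k^\theta$. This follows by iterating
\begin{equation}\label{eq:recursion}
A_j\le\sqrt{9dM\,A_{j-1}}\qquad(k<j\le d).
\end{equation}
To prove \eqref{eq:recursion}, let $K$ be a $j$-section and let $z$ minimize $\Phi_0$ over $K$. We apply Lemma~\ref{lem:block} twice, with the norm $\|\cdot\|_\infty$.

First let $S\subseteq K$ be a $k$-section through $z$. It vacuously $\rho$-blocks $K$ for every $\rho>D$. Letting $\rho\downarrow D$ and taking the supremum over $K$ gives $A_j\le M$.

Next take an integer $N\ge1$ and $\rho>D/N$, and let
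\[
S=\{w\in K:\ w_i-z_i\in\rho\mathbb Z\text{ for at least one of the $j$ free coordinates }i\}.
\]
This set contains $z$. Along a segment of length $\rho$ in $K$, some free coordinate covers a closed interval of length $\rho$, so $S$ $\rho$-blocks $K$. An interval of length $D<N\rho$ contains at most $N$ points of $z_i+\rho\mathbb Z$, so $S$ is a union of at most $dN$ sets that are $(j-1)$-sections. Using \eqref{eq:basic} and letting $\rho\downarrow D/N$, we obtain
\[
A_j\le dN A_{j-1}+\frac{\Lambda}{N}.
\]
If $0<dA_{j-1}\le M$, choose $N=\lceil\sqrt{M/(dA_{j-1})}\,\rceil\le2\sqrt{M/(dA_{j-1})}$ to get \eqref{eq:recursion}. If $A_{j-1}=0$, let $N\to\infty$. If $dA_{j-1}>M$, use $A_j\le M$.
\end{proof}

To recover the theorem of GMM, take $k=d$. The last two terms of the bound become $\Delta_T-A(\W)$, and
\[
a_t(\W)-\delta_t=\min(F_t+\Phi_t)-(F_t+\Phi_{t-1})(w_t)\le r_t(w_t).
\]
This gives \eqref{eq:gmm}. Like their proof, this case uses neither convexity nor Lipschitz constants.

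Unbounded action sets and barrier regularizers can be handled by applying the theorem on $\conv\{w_1,\ldots,w_T\}$, provided that our assumptions hold on that set. The actions played are still FTRL actions there, and the restriction can only lower the regret.

\section{Consequences in particular settings}\label{sec:particular}

\subsection{Regularizers of bounded growth}

A convex function on a polytope attains its maximum at a vertex. So, for standard regularizers and a finite set $V\subseteq\W$, \eqref{eq:basic} gives
\begin{equation}\label{eq:polytope}
A(\conv V)\le\sum_{t=1}^T\sum_{v\in V}r_t(v)\le|V|\,B .
\end{equation}

\begin{corollary}\label{cor:growth}
On every loss sequence:
\begin{enumerate}
\item[(a)] $\R_T\ge-18d\,\Lambda^{1-\theta}B^\theta$ with $\theta=2^{-d}$;
\item[(b)] for standard regularizers, $\R_T\ge-27d\,\Lambda^{1-\theta}B^\theta$ with $\theta=2^{1-d}$.
\end{enumerate}
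\end{corollary}

\begin{proof}
If $B>\Lambda$, use $\R_T\ge-\Lambda$. Otherwise, apply Theorem~\ref{thm:main} and drop the nonnegative quantity $\min\Phi_T-\min\Phi_0+\Delta_T$. For (a), take $k=0$. For (b), take $k=1$: a $1$-section is a segment, so $A_1\le2B$ by \eqref{eq:polytope}.
\end{proof}

Thus, in fixed dimension and with $\Lambda=O(T)$, sublinear growth alone excludes negative linear regret. No strong convexity is needed, and the bounds do not depend on $\Phi_0$.

\subsection{The Euclidean ball}

On the ball there is a cheaper blocking set. It is the classical inscribed polytope with $O(\rho^{1-d})$ vertices and approximation error $O(\rho^2)$ \citep{bronshtein1975}.

\begin{proposition}\label{prop:ball}
Let $\W$ be the Euclidean unit ball, let the losses be $1$-Lipschitz in $\|\cdot\|_2$, and let the regularizers be standard. Then $\R_T\ge-15\,T^{1-1/d}B^{1/d}$.
\end{proposition}

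\begin{proof}
By \eqref{eq:sandwich}, $\R_T\ge-A(\W)$, which settles the case $B=0$. Put $\rho=6(B/T)^{1/d}$. If $\rho>1$, the trivial bound $\R_T\ge-2T$ suffices.

Otherwise let $V$ be a maximal $\rho$-separated subset of the unit sphere. The open balls of radius $\rho/2$ around its points are disjoint and lie in the shell with radii $1\pm\rho/2$. Comparing volumes gives $|V|(\rho/2)^d\le d\rho(3/2)^{d-1}$, and so
\[
|V|+1\le(2d+1)(3/\rho)^{d-1}\le3(6/\rho)^{d-1}.
\]
Let $S=\conv(V\cup\{w_1\})$, and recall that $w_1$ minimizes $\Phi_0$. By maximality, every unit vector has inner product at least $1-\rho^2/2$ with some point of $V$. Hence $S$ contains the centered ball of radius $1-\rho^2/2$. The midpoint of a segment of length $2\rho$ in $\W$ has norm at most $\sqrt{1-\rho^2}\le1-\rho^2/2$, so $S$ $2\rho$-blocks $\W$. Lemma~\ref{lem:block} and \eqref{eq:polytope} now give
\[
A(\W)\le3(6/\rho)^{d-1}B+2\rho T=15\,T^{1-1/d}B^{1/d}.\qedhere
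\]
\end{proof}

\paragraph{An instance on which \eqref{eq:gmm} is vacuous.}
On the unit disc, take $B=\sqrt T$ and $\Phi_0(w)=\frac B2\|w\|_2^2$. Use linear losses whose sum reaches norm $B$ after $\lceil B\rceil$ rounds and then rotates slowly. With the fixed regularizer $\Phi_0$, all later actions $w_t$ are distinct boundary points. In each of these rounds, add an increment $r_t$ that is the positive part of an affine function, has maximum $B$ at $w_t$, and vanishes outside a small cap. If the caps are disjoint, the actions do not change and the growth is $B$. The right side of \eqref{eq:gmm} is then $-(1-o(1))T^{3/2}$, whereas Proposition~\ref{prop:ball} gives $-15T^{3/4}$.

\subsection{Timeless algorithms with nonnegative regret}

The term $\Delta_T$, which \eqref{eq:gmm} omits, can pay for the whole lift. Let $\Phi$ be convex with $\min\Phi=0$ and $\max\Phi\le1$. For $c\ge0$, consider the self-tuned regularizers $\Phi_t=c\Delta_t\Phi$ of \citet{derooij2014follow} and \citet{orabona2018scale}. Here $r_t\le c\delta_t$, so $A_d\le c\Delta_T$. Theorems~\ref{thm:upper} and~\ref{thm:main} give
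\[
(1-c)\Delta_T\le\R_T\le(1+c)\Delta_T .
\]
AdaHedge is the case of the simplex with $c=1$ and $\Phi(w)=1+\sum_iw_i\log w_i/\log d$. Let the $d$ experts have losses in $[0,1]$, and let $L_T^*$ be the cumulative loss of the best one. Then for every sequence and every $T$,
\[
0\le\R_T\le2\sqrt{\frac{L_T^*(T-L_T^*)}{T}\log d}+\frac{16}{3}\log d+2,
\]
where the upper bound is that of \citet{derooij2014follow}. For a different timeless tuning of Hedge, GMM obtained the lower bound $-O(\sqrt{L_T^*\log d})$.

\section{Negative results}\label{sec:negative}

We now show that none of the three exponents can be improved. In this section $B$ is a prescribed number. \emph{Worst-case regret} refers to convex losses that are $1$-Lipschitz in $\|\cdot\|_2$.

\begin{theorem}\label{thm:sharp}
In each case below, there are regularizers fixed in advance, with growth at most $B$, and linear losses that are $1$-Lipschitz in $\|\cdot\|_2$, with the stated properties.
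\begin{enumerate}
\item[(a)] Let $d\ge2$ and $1\le B\le T/144$, and let $\W$ be the Euclidean unit ball. The regularizers are standard, the worst-case regret is at most $\bar U=\frac32B+\frac{T}{2B}$, and
\[
\R_T\le\bar U-\tfrac1{288}\,T^{1-1/d}B^{1/d}.
\]
\item[(b)] Let $d\ge2$ and $1\le B\le T/10$. On a suitable polytope $\W\subseteq[0,1]^d$, the regularizers are standard, the worst-case regret is at most $\bar U=\frac32B+\frac{dT}{2B}$, we have $\Lambda\le T$, and
\[
\R_T\le\bar U-\tfrac1{80}\,T^{1-\theta}B^\theta,\qquad\theta=2^{1-d}.
\]
\item[(c)] Let $d\ge1$, $\sqrt T\le B\le T/(10d)$ and $\W=[0,1]^d$. The regularizers are strongly convex with values in $[0,9B]$, we have $\Lambda\le T$, and
\[
\R_T\le9B-\tfrac1{160}\,T^{1-\theta}B^\theta,\qquad\theta=2^{-d}.
\]
If $d=1$, the worst-case regret is at most $10B$.
\end{enumerate}
\end{theorem}

For a small absolute constant $c>0$, the negative terms dominate whenever $B$ also satisfies $\sqrt{dT}\le B\le cT$. In this range, Proposition~\ref{prop:ball} is tight up to an absolute constant, and Corollary~\ref{cor:growth} is tight up to a factor $O(d)$.

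\subsection{Raising the regularizer along an itinerary}

In all three constructions, Nature leads Learner through many actions, and the regularizer rises at each one as Learner arrives.

An \emph{itinerary} consists of vectors $L^0=0,L^1,\ldots,L^n$ and regularizers $\Phi^0\le\cdots\le\Phi^n$. Stage $j$ lasts $\tau_j=\max\{1,\lceil\|L^j-L^{j-1}\|_2\rceil\}$ rounds, each with loss vector $(L^j-L^{j-1})/\tau_j$. We set $\Phi_t=\Phi^j$, where $j$ is the number of stages completed by the end of round $t$. If the stages take at most $T$ rounds, the remaining losses are zero, and
\begin{equation}\label{eq:itinerary}
A(\W)=\sum_{j=1}^n\Bigl[\min\bigl(\ip{L^j}{\cdot}+\Phi^j\bigr)-\min\bigl(\ip{L^j}{\cdot}+\Phi^{j-1}\bigr)\Bigr].
\end{equation}

\begin{lemma}\label{lem:caps}
Suppose that $\|w\|_2^2\le\kappa$ on $\W$. Given $u_1,\ldots,u_n\in\W$ and vectors $L^j$, put
\[
h_j(w)=\bigl(B-\ip{L^j}{w-u_j}\bigr)_+,\qquad
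\Phi^j(w)=\frac{B}{2\kappa}\|w\|_2^2+\sum_{i\le j}h_i(w).
\]
Assume that $\sum_jh_j\le B$ on $\W$ and that the itinerary takes at most $T$ rounds. Then the regularizers are standard with growth at most $B$, and the worst-case regret is at most $\bar U=\frac32B+\frac{\kappa T}{2B}$. On the itinerary, $\R_T\le\bar U-nB/2$.
\end{lemma}

\begin{proof}
The increments are convex and sum to at most $B$. The regularizers take values in $[0,3B/2]$ and are $(B/\kappa)$-strongly convex. By Theorem~\ref{thm:upper} and \eqref{eq:sandwich}, every sequence of $1$-Lipschitz losses has $\R_T\le\bar U-A(\W)\le\bar U$.

Since $h_j(u_j)=B$, all other $h_i$ vanish at $u_j$. Evaluating at $u_j$ shows that the second minimum in the $j$th term of \eqref{eq:itinerary} is at most $\ip{L^j}{u_j}+B/2$. The first minimum is at least $\ip{L^j}{u_j}+B$, because $\Phi^j\ge h_j$. Hence $A(\W)\ge nB/2$ on the itinerary.
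\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Put $\rho=(144B/T)^{1/d}\le1$ and $n=\lceil\rho^{1-d}\rceil\le2\rho^{1-d}$. Let $V$ be a maximal $\rho$-separated subset of the sphere. The balls of radius $\rho$ around $V$ cover the sphere. Their projections onto a hyperplane therefore cover a unit ball of dimension $d-1$, which gives $|V|\ge n$.

As the sphere is connected, so is the graph that joins points of $V$ at distance at most $2\rho$. List the vertices of an $n$-vertex subtree in depth-first order as $u_1,\ldots,u_n$. Then $\sum_j\|u_{j+1}-u_j\|_2\le4\rho n$.

Set $L^j=-\mu u_j$ with $\mu=8B/\rho^2$. Then $h_j(w)=(B-\mu(1-\ip{u_j}{w}))_+\le B$ on $\W$. Moreover, $h_j(w)>0$ implies
\[
\|w-u_j\|_2^2\le2(1-\ip{u_j}{w})<\rho^2/4 ,
\]
so at most one $h_j$ is positive at any point. Every move $L^j-L^{j-1}$ has length at least $1$, so the number of rounds is at most
\[
2\mu(1+4\rho n)\le16B\rho^{-2}+128B\rho^{-d}\le T .
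\]
Apply Lemma~\ref{lem:caps} with $\kappa=1$, using $n\ge(T/(144B))^{1-1/d}$.
\end{proof}

\subsection{An unbalanced grid}

To match the recursion \eqref{eq:recursion}, we use a grid whose side lengths are roughly squared from one coordinate to the next.

\begin{lemma}\label{lem:grid}
For every integer $q\ge1$ and real $X\ge1$, there are positive integers $n_1,\ldots,n_q$ with the following property. Put $Q=\operatorname{Diag}(n_1,\ldots,n_q)$ and $\Gamma=\prod_i\{0,\ldots,n_i-1\}$. The points of $\Gamma$ can be listed as $x^1=0,x^2,\ldots,x^n$, with consecutive points differing by a signed coordinate vector, and
\[
n\ge\tfrac14X^{1-2^{-q}},\qquad
\sum_{i=1}^q(n_i-1)^2\le X,\qquad
\sum_{j=1}^{n-1}\|Q(x^{j+1}-x^j)\|_2\le2X .
\]
\end{lemma}

Appendix~\ref{app:grid} contains the proof. We place this grid on a paraboloid, using the familiar lifting map for Voronoi diagrams \citep{edelsbrunner1986}.

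\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Apply Lemma~\ref{lem:grid} with $q=d-1$ and $X=T/(10B)$. Define
\[
u_j=\bigl(Q^{-1}x^j,\ \|x^j\|_2^2/X\bigr)\in[0,1]^d,\qquad
L^j=B\,(-2Qx^j,\ X),
\]
and let $\W=\conv\{u_1,\ldots,u_n\}$. Then
\[
\ip{L^j}{u_i-u_j}=B\|x^i-x^j\|_2^2 ,
\]
which is at least $B$ for $i\ne j$. So $\sum_jh_j$ equals $B$ at every $u_i$, and by convexity it is at most $B$ on $\W$.

The first move has length $BX$, and the others have total length at most $4BX$. Each has length at least $1$, so the itinerary takes at most $10BX=T$ rounds. Every loss vector is parallel to a coordinate axis, which gives $\Lambda\le T$. Apply Lemma~\ref{lem:caps} with $\kappa=d$, using $nB/2\ge\frac B8(T/(10B))^{1-\theta}$.
\end{proof}

Part (c) sweeps the grid many times with small nonconvex increments, and needs no extra coordinate. It is proved in Appendix~\ref{app:cube}.

\paragraph{The dimension at which negative linear regret appears.}
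Consider standard regularizers with growth at most $\sqrt{dT}$, and let $\Lambda\le T$. Corollary~\ref{cor:growth}(b) gives $\R_T\ge-27d\,T(d/T)^{2^{-d}}$. This is $-o(T)$ if $d\le(1-\varepsilon)\log_2\log_2T$ for a fixed $\varepsilon>0$.

For $d=\lceil\log_2\log_2T\rceil$, on the other hand, $T^{-2^{-d}}\ge1/2$. For large $T$, Theorem~\ref{thm:sharp}(b) then gives an algorithm with worst-case regret at most $2\sqrt{dT}$ and best-case regret at most $2\sqrt{dT}-T/160$.

\section{Best-case versus worst-case regret with two experts}\label{sec:two}

Let $\W=[0,1]$. The losses $f_t(w)=\ell_tw$ with $|\ell_t|\le1$ describe learning with two experts, where $\ell_t$ is the difference between their losses. Here the growth can be replaced by the algorithm's actual worst-case regret, however much the regularizers oscillate.

\begin{theorem}\label{thm:two}
Let $\W=[0,1]$, and let the regularizers be strictly convex and fixed in advance. Let $U$ be the supremum of $\R_T$ over linear losses with $|\ell_t|\le1$. Then, on every sequence of convex $1$-Lipschitz losses,
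\[
\R_T\ge-5\sqrt{TU}.
\]
\end{theorem}

\begin{proof}
We show that Learner stays close to an auxiliary algorithm whose regularizer is Learner's own worst-case regret function. Let $\pi_t(L)$ be the minimizer of $Lw+\Phi_t(w)$, which is unique and continuous in $L$. Define
\[
\Psi_t(u)=\max_{\ell\in[-1,1]^t}\ \sum_{s=1}^t\ell_s\bigl(\pi_{s-1}(\ell_1+\cdots+\ell_{s-1})-u\bigr).
\]
Then $\Psi_0=0$ and $\Psi_T\le U$. Let $L_t(u)$ be the sum of a maximizing sequence. Using that sequence against another comparator $v$, or extending it by one round, gives
\begin{align}
\Psi_t(v)&\ge\Psi_t(u)+L_t(u)(u-v),\label{eq:subgrad}\\
\Psi_{t+1}(u)&\ge\Psi_t(u)+|\pi_t(L_t(u))-u|.\label{eq:extend}
\end{align}
In particular, $\Psi_t$ is nondecreasing in $t$.

Let $S=\{(i-\frac12)/N:1\le i\le N\}$ and $\beta_t=\max_S(\Psi_t-\Psi_{t-1})$, so that $\sum_{t\le T}\beta_t\le NU$. For the given convex losses, choose $v_{t+1}\in\argmin_S(F_t+\Psi_t)$. We claim that
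\begin{equation}\label{eq:close}
|w_{t+1}-v_{t+1}|\le1/N+\beta_{t+1}\qquad(0\le t<T).
\end{equation}
Write $v=v_{t+1}$ and $u=v+1/N$, and suppose that $w_{t+1}>u+\beta_{t+1}$. Then $u<1$, so $u\in S$. With $L=L_t(u)$, the choice of $v$ and \eqref{eq:subgrad} give
\[
F_t(u)-F_t(v)\ge\Psi_t(v)-\Psi_t(u)\ge L(u-v).
\]
So the convex function $F_t(w)-Lw$ is nondecreasing on $[u,1]$. The function $Lw+\Phi_t(w)$ is strictly increasing to the right of $\pi_t(L)$, and $\pi_t(L)\le u+\beta_{t+1}$ by \eqref{eq:extend}. Their sum $F_t+\Phi_t$ is thus strictly increasing on $[u+\beta_{t+1},1]$, contradicting the minimality of $w_{t+1}$. The opposite inequality is symmetric, with $u=v-1/N$. This proves \eqref{eq:close}.

We now apply the argument behind \eqref{eq:gmm} on $S$. Evaluating at $v_t$ gives
\[
\min_S(F_t+\Psi_t)\le\min_S(F_{t-1}+\Psi_{t-1})+f_t(v_t)+\beta_t .
\]
Summing and using $\Psi_T\ge0$ yields $\sum_tf_t(v_t)\ge\min F_T-NU$. Together with \eqref{eq:close}, this gives $\R_T\ge-T/N-2NU$. Since $1/2\le U\le T$, we may take $N=\lceil\sqrt{T/U}\,\rceil\le2\sqrt{T/U}$.
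\end{proof}

Conversely, let $10\sqrt T\le U\le T$. Theorem~\ref{thm:sharp}(c) with $d=1$ and $B=U/10$ gives an algorithm with worst-case regret at most $U$ and best-case regret at most $U-\sqrt{TU}/510$. Among the algorithms of Theorem~\ref{thm:two} with $O(\sqrt T)$ regret, the most negative possible regret is therefore $-\Theta(T^{3/4})$. By comparison, GMM showed that it is $-\Theta(\sqrt T)$ for Decreasing Hedge.

\section{Discussion}

The growth of the regularizer controls the regret of FTRL from both sides, but at different rates. The symmetry that GMM found in their examples relies on additional structure in the increments. For those examples, our theorem retains their bounds and adds the stability term.

Several questions remain. A factor $O(d)$ separates Corollary~\ref{cor:growth} from Theorem~\ref{thm:sharp}. The regularizers in our constructions depend on the horizon, as does the polytope in part (b). For a fixed action set and standard regularizers, the exponent is $\theta=1/d$ on the ball, while \eqref{eq:polytope} gives $\theta=1$ on a polytope. We do not know how to read it off a general convex body. Finally, we have proved Theorem~\ref{thm:two} only in one dimension, and it is open whether the actual worst-case regret can replace $B$ when $d\ge2$.

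\appendix

\section{Construction of the unbalanced grid}\label{app:grid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Set $X_q=X$. For $i=q,\ldots,1$, define
\[
n_i=\bigl\lceil(2^{-i}X_i)^{1/2}\bigr\rceil,\qquad X_{i-1}=X_i/n_i .
\]
Then $X_i=X/\prod_{l>i}n_l\le X$ and $X_{i-1}\le(2^iX_i)^{1/2}$. Iterating the latter inequality and using $\sum_{i\ge1}i2^{-i}=2$ gives $X/n=X_0\le4X^{2^{-q}}$. This is the first claim. The second follows by summing $(n_i-1)^2\le2^{-i}X_i\le2^{-i}X$.

List $\Gamma$ in snake order, defined recursively: traverse the first $i-1$ coordinates, increase coordinate $i$ by one, traverse the first $i-1$ coordinates backwards, and so on. In the full list, coordinate $i$ changes $(n_i-1)\prod_{l>i}n_l=(n_i-1)X/X_i$ times. Since $n_i(n_i-1)\le2(n_i-1)^2$ for every positive integer $n_i$,
\[
\sum_j\|Q(x^{j+1}-x^j)\|_2=\sum_in_i(n_i-1)\frac X{X_i}\le2X\sum_i2^{-i}\le2X .\qedhere
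\]
\end{proof}

\section{Negative result for nonconvex increments}\label{app:cube}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Put $X=\lfloor T/(10B)\rfloor\ge d$ and $\varepsilon=B/X\ge10$, and apply Lemma~\ref{lem:grid} with $q=d$. Write $y=Qw$. For a vector $b$ of nonnegative integers indexed by $\Gamma$, and for $x\in\Gamma$, define
\[
\psi_b(w)=\varepsilon\|y\|_2^2+\varepsilon\max_{x'\in\Gamma}\bigl\{2\ip{x'}{y}-\|x'\|_2^2+b_{x'}\bigr\},
\qquad L(x)=-4\varepsilon Qx .
\]
The function $\psi_b$ is nondecreasing in $b$, and it is $2\varepsilon$-strongly convex in the norm $\|Q\cdot\|_2$.

The itinerary starts from $b=0$ and makes $X$ passes through $x^1,\ldots,x^n$, alternately forwards and backwards. Each pass has $n$ stages. The stage at $x$ moves the cumulative loss vector to $L(x)$ and then increases $b_x$ by one. The entries of $b$ always differ by at most one. At the end they all equal $X$, so $\Phi_T=\Phi_0+B$.

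\emph{Range.} On $\W$ we have $\|y\|_2^2\le\sum_in_i^2\le2X+2d\le4X$. Taking $x'=0$ for the lower bound, we get
\[
0\le\psi_b(w)\le\varepsilon(2\|y\|_2^2+X)\le9B .
\]

\emph{Duration.} The first stage of each pass has zero loss and lasts one round. Any other stage moves along one coordinate $i$ by $4\varepsilon n_i\ge40$, so it lasts $\tau$ rounds with $40\le\tau\le\frac92\varepsilon n_i$. By Lemma~\ref{lem:grid}, a pass takes at most $1+9\varepsilon X\le10B$ rounds. The itinerary thus takes at most $10BX\le T$ rounds. Its loss vectors are parallel to the axes, so $\Lambda\le T$.

\emph{Lift.} Completing squares gives
\[
\ip{L(x)}{w}+\psi_b(w)=\varepsilon\Bigl[2\|y-x\|_2^2-2\|x\|_2^2+\max_{x'\in\Gamma}\bigl\{b_{x'}-\|y-x'\|_2^2\bigr\}\Bigr].
\]
Taking $x'=x$ shows that this is at least $\varepsilon(b_x-2\|x\|_2^2)$. Equality holds at $w=Q^{-1}x\in\W$, because $b_{x'}\le b_x+1$ and $\|x-x'\|_2\ge1$ for $x'\ne x$. Each of the $nX$ stages therefore contributes exactly $\varepsilon$ to \eqref{eq:itinerary}, and $A(\W)=nB$.

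\emph{Stability.} In a stage of $\tau\ge40$ rounds, each loss is $(4\varepsilon/\tau)$-Lipschitz in $\|Q\cdot\|_2$. By Theorem~\ref{thm:upper}, the stage contributes at most $\tau(4\varepsilon/\tau)^2/(4\varepsilon)=4\varepsilon/\tau\le\varepsilon/2$ to $\Delta_T$. Rounds with zero loss contribute nothing. Hence $\Delta_T\le nB/2$.

By \eqref{eq:sandwich}, $\R_T\le9B-nB/2$. The stated bound follows from $n\ge\frac14X^{1-\theta}$ and $X\ge T/(20B)$.

Finally, let $d=1$. Then $n_1^2\ge X/2$, so every regularizer is strongly convex in $|\cdot|$ with modulus $2\varepsilon n_1^2\ge B$. Theorem~\ref{thm:upper} bounds the worst-case regret by $9B+T/(2B)\le10B$.
\end{proof}

\end{document}
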